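# Short Rules Can Require Deep Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The rule at a leaf of a threshold decision tree is a conjunction of inequalities. Souza, Cicalese, Laber and Molinaro measured a rule by the number of attributes it mentions. They proved that the optimum is always attained by a tree of depth at most twice the optimal depth plus $\log n$, where $n$ is the number of objects. We show that this guarantee fails when the non-redundant inequalities are counted instead, and we quantify how much of it survives.

Let $k$ be the optimal worst-case number of inequalities in a rule. If rules may have $k+j$ inequalities, with $0\le j\le k-3$, then depth $O(k(n/k)^{1/(j+1)})$ always suffices, and some two-class instances require depth $\Omega(\min\{j+1,k-j\}(n/k)^{1/(j+1)})$. The bounds match up to a constant when $k$ is fixed or $j/k$ is bounded away from 0 and 1. For each fixed $k\ge3$, the smallest rule length that guarantees depth $O(\log n)$ is exactly $2k-2$. For weighted averages, the factor in length needed to guarantee an $O(\log n)$ approximation of the depth lies between $73/60$ and $1.28$.

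## 1 Introduction

A decision tree justifies a prediction by the conditions on a root-to-leaf path. With numerical attributes the justification can be much shorter than the path, because repeated tests on one attribute collapse into an interval.

Souza et al. [8] formalized this through the *explanation size*, the number of distinct attributes on a path. Their Theorem 1 says that optimizing this measure costs little depth: some tree of optimal worst-case explanation size has depth at most $2\,\mathrm{depth}^*_{wc}+\log n$. They prove an analogous statement for averages.

Explanation size charges the same for $x\ge3$ as for $3\le x<7$. We ask whether their theorem extends to the *rule length*, the number of inequalities that the user has to read. The two measures differ by a factor of at most 2, so the tree of [8] is a 2-approximation for rule length. Can a shallow tree do better?

A small example shows the difficulty. Let the class of an integer point $(x,y)$ be the parity of $\min\{x,y\}$. A tree can raise lower bounds on $x$ and $y$ in unit steps until one fails, which gives rules with three inequalities. A tree that takes longer steps may put an upper bound on the larger coordinate, and then it needs four.

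**Our contributions.** Let $k$ be the optimal worst-case rule length.

- We give a polynomial-time rebalancing that adds at most $j<k$ inequalities, and no attribute, to the rule of any object. Applied to an optimal tree, it gives depth $O(k(n/k)^{1/(j+1)})$. For $k\ge2$, length $2k-2$ is compatible with depth $2k+\log n$ (Theorem 1).
- We construct instances showing that the exponent $1/(j+1)$ is optimal for every $j\le k-3$ (Theorem 2). Hence no constant below 2 can replace the factor 2 while keeping the depth polynomial in $k$ and $\log n$. For fixed $k$ and $j$, the lower bound holds even on instances of constant optimal depth (Corollary 1).
- For average rule length the factor 2 can be improved. A factor $1.28$ is compatible with an $O(\log n)$ approximation of the average depth, while any constant factor below $73/60\approx1.217$ can force average depth $\Omega(n^{1/3})$ (Theorem 3).

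## 2 Related work

The closest work is [8]. Besides the result above, it shows that explanation size and depth cannot always be approximated simultaneously within constant factors. It also gives a greedy algorithm that approximates both within $O(\log n)$. The conflict found there is logarithmic in $n$, whereas ours is polynomial. We borrow from [8] the use of alphabetic codes to learn the exact value of an attribute at small amortized cost.

Counting non-redundant conditions was proposed by Laber, Murtinho and Oliveira [7] for explainable clustering, where the average count is called WAES. They give a heuristic that considers both this measure and depth, and observe that a tree can be good for one and bad for the other. Their example also admits a tree that is good for both.

A related tension is known in auctions, where slowly moving prices reveal less than bisection. Brandt and Sandholm [3] and Haupt and Hitzig [6] study protocols that reveal only what the outcome requires. Feigenbaum, Jaggard and Schapira [4] and Ada et al. [1] study trade-offs between approximate privacy and communication. The two-attribute example above is an analogue of this phenomenon, although those papers do not measure the number of inequalities.

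The exponent in our bounds is familiar from egg dropping [2], that is, searching a line with a limited number of overshoots. Here an overshoot is charged only once per attribute, the reference tree is arbitrary, and the bounds depend on the number of objects rather than on the range of values. Our average-case arguments use the classical probabilities of records in a random permutation.

## 3 Preliminaries

An instance consists of a set $O$ of $n$ objects and a finite set of numerical attributes. Each object has a class, and objects of different classes differ in some attribute. Objects have nonnegative weights summing to 1. We write $S(a,v)=\{o\in S:a(o)=v\}$, and $\log$ has base 2.

Each internal node of a *tree* has a test $(a,t)$. Its two edges carry the upper bound $a<t$ and the lower bound $a\ge t$. Trees must classify all objects correctly.

A *side* is an attribute together with a direction, upper or lower. For an object $o$, we let $\mathrm{depth}_T(o)$, $\mathrm{expl}_T(o)$ and $\mathrm{len}_T(o)$ be the numbers of edges, distinct attributes and distinct sides on its path in $T$. Thus $\mathrm{len}_T(o)$ counts the inequalities left after keeping only the strongest one on each side. The subscripts $wc$ and $avg$ denote the maximum and the weighted average over objects, and a star denotes the minimum over trees. Note that $\mathrm{len}^*_{wc}\le\mathrm{depth}^*_{wc}<n$.

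We describe trees as procedures that test an unknown input object. The set of objects consistent with the answers so far is always called $S$.

**Lemma 1 (Alphabetic codes [5]).** *For every set of objects $S$ and attribute $a$, one can construct in polynomial time a search that determines $a(o)$, for $o\in S$, using at most $2+\log\frac{|S|}{|S(a,a(o))|}$ threshold tests, all on $a$.*

Running this search on the current set $S$ is called *reading* $a$. Since $S$ only shrinks, the logarithms telescope. Reading $\kappa$ attributes during a procedure therefore takes at most
$$2\kappa+\log n\tag{1}$$
tests in total.

## 4 Trade-offs between rule length and depth

We begin with the positive results. All proofs are in the appendix.

**Theorem 1.** *Consider an instance with $n$ objects.*

1. *Let $0\le j<k\le n$ be integers and let $T$ be a tree with $\mathrm{expl}_{wc}(T)\le k$. From $T$ one can build in polynomial time a tree $T'$ with*
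$$\mathrm{depth}_{wc}(T')\le15\,k\,(n/k)^{1/(j+1)}$$
*such that, for every object $o$, we have $\mathrm{len}_{T'}(o)\le\mathrm{len}_T(o)+j$ and every attribute tested on $o$ by $T'$ is also tested on $o$ by $T$.*
2. *If $\mathrm{len}^*_{wc}=k\ge2$, there is a tree $T'$ with $\mathrm{len}_{wc}(T')\le2k-2$ and $\mathrm{depth}_{wc}(T')\le2k+\log n$.*

Item 1 applies in particular to a tree of optimal rule length, with $k=\mathrm{len}^*_{wc}$. The next result limits how far either item can be improved.

**Theorem 2.** *For all integers $n>k\ge3$ and $0\le j\le k-3$, there is a two-class instance with at most $n$ objects and $\mathrm{len}^*_{wc}=k$ in which every tree $T$ with $\mathrm{len}_{wc}(T)\le k+j$ satisfies*
$$\mathrm{depth}_{wc}(T)\ge\frac{\min\{j+1,\,k-j\}}{132}\,(n/k)^{1/(j+1)}.$$

For fixed $k$, the depth needed at length $k+j$ is thus $\Theta(n^{1/(j+1)})$ on the worst instances. As the length goes from $k$ to $2k-3$, this runs through $n,n^{1/2},\dots,n^{1/(k-2)}$. At length $2k-2$ it drops to $O(\log n)$. When $\varepsilon k\le j\le(1-\varepsilon)k$ and $j\le k-3$, the two theorems agree within a factor $O(1/\varepsilon)$ for all $n>k$.

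A small optimal depth does not remove the obstruction.

**Corollary 1.** *Fix $k\ge3$ and $0\le j\le k-3$. For all large $n$, there is a two-class instance with at most $n$ objects, $\mathrm{len}^*_{wc}=k$ and $\mathrm{depth}^*_{wc}\le k+j+1$, in which every tree of worst-case rule length at most $k+j$ has depth $\Omega(n^{1/(j+1)})$.*

For the average metrics, shallow trees come at a smaller price.

**Theorem 3.**

1. *Every instance with $n$ objects has a tree $T'$ with*
$$\mathrm{len}_{avg}(T')\le1.28\,\mathrm{len}^*_{avg},\qquad\mathrm{depth}_{avg}(T')\le O(\log n)\,\mathrm{len}^*_{avg}\le O(\log n)\,\mathrm{depth}^*_{avg}.$$
2. *For every integer $B\ge1$, there is a two-class instance with four attributes, at most $144B^3$ objects (some of weight zero) and $\mathrm{len}^*_{avg}=5$, with the following property. For every $\varepsilon>0$, each tree $T$ with $\mathrm{len}_{avg}(T)\le(\frac{73}{60}-\varepsilon)\,\mathrm{len}^*_{avg}$ has $\mathrm{depth}_{avg}(T)\ge10\varepsilon^2B$.*

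## 5 Conclusions

Optimal explanations are compatible with small depth when a two-sided interval counts as one condition. When it counts as two, saving a single inequality can raise the depth from a constant to a power of $n$.

Two gaps remain. We have not determined the dependence of the depth on $k$ when $j$ or $k-j$ is $o(k)$, and we do not know the exact constant in Theorem 3.

# Appendix

## A Rebalancing with a budget of extra sides

The following lemma is used for both the worst-case and the average metrics.

**Lemma 2 (Rebalancing).** *Let $T$ be a tree that is not a single leaf, $j\ge0$ an integer and $\tau\ge1$. Let $\psi:\{0,1,\dots\}\to(0,1]$ be strictly decreasing with $\psi(0)=1$. There is a tree $T'$ with the following properties for every object $o$.*

*The path of $o$ in $T'$ has no attribute, and at most $j$ sides, that are absent from its path in $T$. Moreover,*
$$\mathrm{depth}_{T'}(o)\le\frac{j\tau}{\lambda}+\frac{n\tau^{-j}}{\psi(\kappa)}+4\kappa+\log n,\tag{2}$$
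*where $\kappa=\mathrm{expl}_T(o)$ and $\lambda=\min_{0\le m<\kappa}\bigl(1-\psi(m+1)/\psi(m)\bigr)$.*

*Proof.* We simulate $T$. When $T$ tightens a one-sided bound, we jump ahead to the next value that carries a large mass of objects. An overshoot then leaves little mass, and a successful jump lets us discount the objects at that value.

The procedure keeps a node $\nu$ of $T$ reached by all of $S$, initially the root. It also keeps a budget $b$, initially $j$, and a number of marks $m(x)$ for each object $x$, initially 0. Define
$$\mu(X)=\sum_{x\in X}\psi(m(x)),\qquad M_b=n\tau^{b-j}.$$
If $\nu$ is a leaf, output its class. Otherwise let $(a,t)$ be its test, execute the first applicable step below, and repeat.

1. If the test is constant on $S$, move $\nu$ to the corresponding child.
2. If $a$ is not tested above $\nu$, perform $(a,t)$.
3. If both sides of $a$ occur above $\nu$, read $a$.
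4. Otherwise exactly one side of $a$ occurs above $\nu$. Suppose it is the lower side; the other case is the mirror image.
   - (a) If $b=0$, perform $(a,t)$.
   - (b) If $b>0$, let $v$ be the smallest value with $v\ge t$ and $\mu(S(a,v))>M_{b-1}$. If $v$ exists, perform $(a,v)$. On the answer $a\ge v$, add a mark to each object of $S(a,v)$, and call this an *advance*. If the answer is $a<v$, or if $v$ does not exist, read $a$, and decrease $b$ by one if the value found is at least $t$.

After any of Steps 2–4 the test at $\nu$ is constant on $S$. Hence the procedure ends at the input's leaf of $T$, and it is correct. Fix an input $o$.

**Sides.** Only attributes on the path of $o$ in $T$ are tested. Steps 2, 3 and 4(a), as well as advances, use only sides on that path. Reading $a$ in Step 4(b), together with the preceding test, may introduce the upper side of $a$. If $a(o)<t$, the path in $T$ has this side too. Otherwise one unit of budget is spent. So there are at most $j$ extra sides.

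**Marks.** Step 4 always treats a given attribute $a$ in the same direction, since sides only accumulate along a path. After an advance to $v$, every object of $S$ has $a\ge v$. A later test on $a$ that splits $S$ has threshold greater than $v$, so a later advance marks a greater value. Thus an object gets at most one mark per attribute, and at most $\kappa$ marks in total.

**Depth.** We claim that $\mu(S)\le M_b$ throughout. This holds initially, and $\mu(S)$ never increases. When $b$ decreases, $S$ is replaced by a set $S(a,u)$ with $u\ge t$, and with $u<v$ if $v$ exists. By the choice of $v$, this set has mass at most $M_{b-1}$, which proves the claim.

An advance at budget $b$ lowers $\mu(S)$ by at least $\lambda M_{b-1}$. So there are at most $\tau/\lambda$ advances for each $b\in\{1,\dots,j\}$.

Once $b=0$, we have $|S|\le M_0/\psi(\kappa)$. Each execution of Step 4(a) removes an object, so there are at most $n\tau^{-j}/\psi(\kappa)$ of them.

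Finally, an attribute is constant on $S$ once it has been read. Each attribute therefore accounts for at most one execution of Step 2, one unsuccessful test in Step 4(b), and one reading. By (1), these contribute at most $4\kappa+\log n$ tests. Adding the three bounds gives (2). $\square$

## B Proof of Theorem 1

### B.1 Proof of Item 1: Additive slack

We may assume that $T$ is not a leaf. Let $r=j+1\le k$ and $\rho=(n/k)^{1/r}\ge1$. Apply Lemma 2 with
$$\psi(m)=(1+r/k)^{-m},\qquad\tau=e\rho.$$
Then $\lambda=r/(k+r)$, and $\psi(\kappa)\ge e^{-r}$ because $\kappa\le k$. The terms of (2) satisfy
$$\frac{j\tau}{\lambda}\le(k+r)\tau\le2k\tau,\qquad\frac{n\tau^{-j}}{\psi(\kappa)}\le\frac{n\tau e^r}{\tau^r}=k\tau,$$
$$4\kappa\le4k\rho,\qquad\log n=\log k+r\log\rho\le2k\rho.$$
Their sum is at most $(3e+6)k\rho<15k\rho$, which leaves room to round $\tau$ up to a nearby rational. The tree is built in polynomial time by running the procedure on each object. $\square$

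### B.2 Proof of Item 2: Length $2k-2$

Let $T$ have worst-case rule length $k$, and assume that each of its nodes is reached by some object. Simulate $T$, reading each of the first $k-2$ attributes when it appears. If the simulation reaches a leaf, stop. Otherwise it reaches a node $\nu$ that tests a further attribute $y$.

For each real value of $y$, continue from $\nu$ using that value and the values already read. Stop at a leaf or at a node that tests yet another attribute. The stopping nodes partition the real line into intervals $I_1<\dots<I_m$, with $m\ge2$.

Suppose that a stopping node $\xi$ is not a leaf. The objects reaching $\xi$ are tested on $k$ attributes up to and including $\xi$, so each of these attributes has exactly one side on their paths. This has two consequences.

- Only one side of $y$ occurs above $\xi$. The interval of $\xi$ is therefore a half-line, so it is $I_1$ or $I_m$.
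- An object that has left $\xi$ already has $k$ sides and can never take an edge with a new side. At each later node, at most one edge avoids a new side. So the test at $\xi$ determines the leaf, and hence the class.

The procedure now tests whether $y\in I_1$ and, if not, whether $y\in I_m$. In either positive case it has used just one side of $y$, and at most one more test determines the class. In the remaining case it reads $y$, which identifies a stopping node that is a leaf.

At most $2(k-2)+2$ sides are used. By (1), the depth is at most
$$\max\{2(k-2)+3,\;2(k-1)+2\}+\log n=2k+\log n.\qquad\square$$

## C Proof of Theorem 2

**Construction of the hard instance.** The class will depend on the minima of several blocks of attributes. Within a block, the values lie at nested scales. Learning the largest unknown value locates the others only within a smaller interval, where the same problem starts again.

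Consider a *block* of $d\ge2$ attributes and an integer $B\ge1$. Let $J(p_1,\dots,p_s)$ be the set of integers whose $d$-digit expansion in base $B+1$ begins with $p_1,\dots,p_s$.

A *pattern* is specified by an ordering $i_1,\dots,i_d$ of the attributes and digits $p_1,\dots,p_{d-1}\in\{0,\dots,B-1\}$. With $p_d=0$, its values are
$$x_{i_s}=\max J(p_1,\dots,p_s),\qquad s=1,\dots,d.\tag{3}$$
Since no $p_s$ equals $B$, we have $x_{i_1}>\dots>x_{i_d}\ge0$. Also, $x_{i_s},\dots,x_{i_d}$ all lie in $J(p_1,\dots,p_s)$.

An instance has $q$ blocks, of sizes $d_1,\dots,d_q$, and $z$ binary *padding* attributes. To obtain the class of a vector, add its block minima and its padding values, and take the parity.

We choose a nonempty set of *core* objects, each having a pattern in every block and all padding values equal to 1. For each core object we also include its *neighbors*, obtained by one of these changes:

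- replace one value in a block by the minimum of that block minus one;
- add one to the smallest value in a block;
- set one padding value to 0.

Each core object has $K=\sum_\ell(d_\ell+1)+z$ neighbors, all of the opposite class.

**Analysis.** We first identify the sides that no tree can avoid.

**Lemma 3.** *In every tree, the path of a core object contains the lower side of every attribute and the upper side of the smallest attribute of each block. Moreover, $\mathrm{len}^*_{wc}=K$.*

*Proof.* A core object and a neighbor must be separated by a test on the only attribute where they differ. This gives the core object a lower bound if the neighbor's value is smaller, and an upper bound if it is larger. Hence all $K$ stated sides occur.

For the matching tree, process the blocks in turn. In a block, for $v=-1,0,1,\dots$, test $x_i<v+1$ on each of its attributes, and stop at the first positive answer. The minimum of the block is then $v$. Block $\ell$ uses at most $d_\ell$ lower sides and one upper side. Finally, test each padding attribute once. $\square$

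Let $r=\sum_\ell(d_\ell-1)$ be the total number of free digits. Given an integer $\Delta\ge0$, set $B=\Delta+1$. Take as core objects all choices of patterns whose $r$ free digits have sum at most $\Delta$.

**Lemma 4.** *In this instance, every tree of depth at most $\Delta$ has worst-case rule length at least $K+r$.*

*Proof.* We describe an adversary. Tests on padding attributes are answered according to the value 1.

Each block passes through stages $s=1,\dots,d-1$. In stage $s$, the attributes $i_1,\dots,i_{s-1}$ and digits $p_1,\dots,p_{s-1}$ have been fixed. Those attributes are *assigned* the values (3), and tests on them are answered accordingly. There is also a tentative digit $p$, equal to 0 when the stage starts.

Let $J=J(p_1,\dots,p_{s-1},p)$. A test $(a,t)$ on an unassigned attribute of the block is answered as follows.

- If $t\le\max J$, answer $a\ge t$ and increase $p$ by one.
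- If $t>\max J$, answer $a<t$, fix $i_s=a$ and $p_s=p$, and end the stage.

When stage $d-1$ ends, the last attribute is also assigned by (3), and the block is *finished*.

Each test raises the sum of all fixed and tentative digits by at most one, so this sum never exceeds $\Delta$.

Every answer given on a still unassigned attribute is a lower bound with threshold at most the current $\min J$. Indeed, increasing $p$ moves $J$ above the threshold just tested, and starting a new stage leaves $\min J$ unchanged. Consequently, each value assigned by (3) agrees with all the answers on its attribute.

When a leaf is reached, complete any unfinished block. Keep its tentative digit, set its later digits to 0, and order its unassigned attributes arbitrarily. These attributes receive values in $J$, so we obtain a core object $x$ that reaches the leaf.

If some block were unfinished, the smallest attribute of $x$ in that block would have no upper bound on the path, contradicting Lemma 3. So all blocks are finished. In each block, the adversary has given upper sides to $i_1,\dots,i_{d-1}$. These $r$ sides are different from the $K$ sides of Lemma 3. $\square$

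*Proof of Theorem 2.* Set
$$r=j+1,\qquad q=\min\{r,\lfloor(k-r)/2\rfloor\},\qquad\Delta=\Bigl\lfloor\frac q{33}(n/k)^{1/r}\Bigr\rfloor.$$
Since $k-r\ge2$, we have $q\ge1$ and $q\ge\frac14\min\{j+1,k-j\}$. It therefore suffices to force depth at least $\Delta+1$.

If $\Delta<k$, take the all-ones vector in $\{0,1\}^k$ in one class, and the $k$ vectors with a single zero in the other. There are $k+1\le n$ objects, and the all-ones vector must be tested on every attribute. Hence $\mathrm{len}^*_{wc}=k$ and every tree has depth at least $k\ge\Delta+1$.

Now let $\Delta\ge k$. Write $r=r_1+\dots+r_q$ with $1\le r_\ell\le\lceil r/q\rceil$. Use the instance of Lemma 4 with $d_\ell=r_\ell+1$ and $z=k-r-2q\ge0$, so that $K=k$. Lemma 3 gives $\mathrm{len}^*_{wc}=k$. By Lemma 4, rule length at most $k+j=k+r-1$ requires depth at least $\Delta+1$.

It remains to count the objects. We have $d_\ell!\le d_\ell^{\,r_\ell}$, $d_\ell\le3r/q$ and $\Delta\ge r$. So their number is at most
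$$(k+1)\binom{\Delta+r}{r}\prod_\ell d_\ell!\le2k\Bigl(\frac{2e\Delta}{r}\Bigr)^r\Bigl(\frac{3r}{q}\Bigr)^r\le k\Bigl(\frac{33\Delta}{q}\Bigr)^r\le n.\qquad\square$$

### C.1 Proof of Corollary 1

Let $D=k+j+1$, and take the instance of Theorem 2 with at most $\lfloor n/2^{D-1}\rfloor$ objects. Replace each object $x$ by all pairs $(x,y)$, where $y\in\{0,1\}^D$ has parity equal to the class of $x$. Each pair inherits that class. Testing the bits of $y$ solves the new instance in depth $D$.

Let $T$ be a tree for the new instance with rule length at most $D-1$. For an original object $x$, follow the vector $(x,0)$ through $T$. Suppose that this path tests all $D$ bits, and consider the first test on the last bit to appear. A suitable value of that bit, with the other bits 0, gives an object that reaches this test. That object has rule length at least $D$, a contradiction.

So some bit is untested, and the whole path is followed by an object $(x,y)$. Fixing $y=0$ in $T$ therefore gives a correct tree for the original instance, with no greater length or depth.

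It follows that the new instance has $\mathrm{len}^*_{wc}\ge k$, and equality holds because a tree can ignore $y$. The depth bound follows from Theorem 2, since $D$ is a constant. $\square$

## D Proof of Theorem 3

### D.1 Proof of Item 1: The upper bound

Let $T$ attain $\mathrm{len}^*_{avg}$. We may assume that at least two classes occur, so $n\ge2$ and $\mathrm{len}_T(o)\ge1$ for every $o$. Give each attribute an independent uniform priority $\pi(a)\in[0,1]$. We define a tree $T'$ for each choice of distinct priorities.

The procedure keeps a node $\nu$ on the path of the input $o$ in $T$, initially the root. An attribute is *new*, *open* or *closed* according to whether zero, one or two of its sides occur above $\nu$. We maintain that all closed attributes have been read.

**A round.** Define the *spine* by walking down from $\nu$. At a test on a closed attribute, follow its known value. At a test on an open attribute, take the edge whose side is already present. Stop at a leaf or at a test on a new attribute.

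Number the edges of the spine from the top. For an open attribute $a$, let $f(a)$ be the position of the first edge whose condition is on $a$ and is violated by $o$. Set $f(a)=\infty$ if there is none. The finite values of $f$ are distinct.

Let $h$ be the number of spine edges plus one, and process the open attributes in increasing order of priority. For each $a$, decide whether $f(a)<h$. This takes at most one test, namely the strongest condition on $a$ before position $h$. If $f(a)<h$, read $a$ unless it has already been read, and set $h=f(a)$.

If some value of $f$ is finite, then $h$ ends as the smallest one. At that position $o$ leaves the spine, along an edge that closes an attribute we have read. Move $\nu$ to the end of that edge.

Otherwise $o$ reaches the end of the spine. If this is a leaf, output its class. If not, perform its test and move $\nu$ to the resulting child.

**Long rules.** Let $L=1000\lceil\log n\rceil$. We start a new round only while fewer than $L$ sides occur above $\nu$. Otherwise we finish by applying Lemma 2 to $S$ and the subtree at $\nu$, with
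$$j=\lceil\log n\rceil,\qquad\tau=2,\qquad\psi(m)=1/(m+1).$$
If $\nu$ is a leaf, we simply output its class.

In this application $\lambda=\psi(\kappa)=1/(\kappa+1)$, so by (2) the final phase uses $O(\mathrm{len}_T(o)\log n)$ tests. It occurs only if $\mathrm{len}_T(o)\ge L$. Hence it adds at most $\lceil\log n\rceil\le0.001\,\mathrm{len}_T(o)$ extra sides.

**Depth.** Every round except possibly the last adds a side above $\nu$. So there are at most $\mathrm{len}_T(o)+1$ rounds, each with at most $L$ tests apart from readings. Together with (1) and the final phase, this gives
$$\mathrm{depth}_{T'}(o)=O(\mathrm{len}_T(o)\log n)\tag{4}$$
for every choice of priorities.

**Length.** Suppose that the path of $o$ in $T$ has $s_1$ attributes with one side and $s_2$ with two sides. Then $\mathrm{len}_T(o)=s_1+2s_2$. During the rounds, an extra side can arise only on one of the $s_1$ one-sided attributes, and only if that attribute is read.

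The spines and the values of $f$ depend on $o$ but not on $\pi$. At most $s_2$ rounds have a finite value of $f$. In such a round, rank the attributes with finite $f$ in increasing order of $f$. The attribute of rank 1 becomes closed, so it is not one of the one-sided attributes.

An attribute $a$ of rank $i\ge2$ is read in this round only if it precedes all $i-1$ attributes of smaller rank. Given $\pi(a)=u$, this has probability $(1-u)^{i-1}$.

Put $p=0.279$. We charge one extra side to every one-sided attribute of priority at most $p$, and use a union bound over rounds for the others. The expected number of extra sides from the rounds is then at most
$$ps_1+s_2\sum_{i\ge2}\int_p^1(1-u)^{i-1}\,du=ps_1+s_2\Bigl(\ln\frac1p-1+p\Bigr)\le p(s_1+2s_2),$$
where we used $\ln(1/p)<1.277<1+p$.

Including the final phase, we obtain $\mathbb E\,\mathrm{len}_{T'}(o)\le1.28\,\mathrm{len}_T(o)$. Averaging over the objects shows that some choice of priorities has $\mathrm{len}_{avg}(T')\le1.28\,\mathrm{len}^*_{avg}$. By (4), this choice also meets the depth bound. $\square$

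### D.2 Proof of Item 2: The lower bound

Use the construction of Appendix C with one block of four attributes and no padding. All $24B^3$ patterns are core objects of equal weight, and the other objects have weight zero. There are at most $144B^3$ objects, and Lemma 3 gives $\mathrm{len}^*_{avg}=5$.

Let $T$ be a tree of average depth $D$, and draw a random core object. Its ordering and its digits are independent and uniform.

**Claim 1.** *For $s\in\{1,2,3\}$, the path of the object contains the upper side of $i_s$ with probability at least $\bigl(1-\sqrt{2D/B}\bigr)/(5-s)$.*

*Proof of the claim.* Condition on $i_1,\dots,i_{s-1}$ and $p_1,\dots,p_{s-1}$. This fixes the values of those attributes. Let $R$ be the set of the other $5-s$ attributes, and put $J_p=J(p_1,\dots,p_{s-1},p)$. When $p_s=p$, all attributes of $R$ take values in $J_p$.

Let $Q$ be the root-to-leaf path that follows the fixed values and answers "$\ge$" at every test on $R$. List its tests on $R$ as $(a_1,t_1),(a_2,t_2),\dots$.

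For $p\in\{0,\dots,B-1\}$, let $g(p)$ be the first index with $t_{g(p)}>\min J_p$. This index exists. Otherwise the core objects with $p_s=p$ would follow all of $Q$ and have no upper side on $i_4$, contradicting Lemma 3. All these objects reach the test with index $g(p)$, so their depth is at least $g(p)$.

Call $p$ *good* if $t_{g(p)}>\max J_p$, and *bad* otherwise. If $p_s=p$ is good, the object gets the upper side of $a_{g(p)}$. This attribute equals $i_s$ with probability $1/(5-s)$, because $i_s$ is uniform in $R$ and independent of $p_s$.

For bad $p$, the threshold $t_{g(p)}$ lies in $(\min J_p,\max J_p]$. These intervals are disjoint, so $g$ is injective on the bad digits. If there are $\beta B$ bad digits, the conditional expected depth is therefore at least
$$\frac{1+2+\dots+\beta B}{B}\ge\frac{\beta^2B}{2}.$$
Removing the conditioning gives $\mathbb E\beta\le\sqrt{\mathbb E\beta^2}\le\sqrt{2D/B}$. The probability in the claim is at least $(1-\mathbb E\beta)/(5-s)$, as required. $\square$

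The upper sides of $i_1,i_2,i_3$ are different from the five sides of Lemma 3. Hence
$$\mathrm{len}_{avg}(T)\ge5+\Bigl(\frac14+\frac13+\frac12\Bigr)\Bigl(1-\sqrt{2D/B}\Bigr)=\frac{73}{12}-\frac{13}{12}\sqrt{2D/B}.$$
If $\mathrm{len}_{avg}(T)\le5(\frac{73}{60}-\varepsilon)$, then $\sqrt{2D/B}\ge60\varepsilon/13$, and so $D\ge10\varepsilon^2B$. $\square$
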